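# The Price of Randomized Smoothing: $d^{3/2}$ Is Optimal at the Rate $\epsilon^{-3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free methods for nonsmooth nonconvex optimization commonly search for a point where the smoothed objective $f_\delta$ has gradient norm at most $\epsilon$. For an $L$-Lipschitz function on $\mathbb R^d$ with initial gap $\Delta$, variance reduction finds one from $O(d^{3/2}\Delta L^2\delta^{-1}\epsilon^{-3})$ function values. The weaker Goldstein criterion can be met with $d$ in place of $d^{3/2}$, so the extra factor might appear removable. We prove that it is not. For every $\eta>0$, when $L/\epsilon$ is a sufficiently large power of $d$, every randomized algorithm needs $d^{3/2-\eta}\Delta L^2\delta^{-1}\epsilon^{-3}$ function values. This holds for exact values, unrestricted queries and coercive objectives. For exact gradients, or any other local oracle, we prove the lower bound $d^{1/2-\eta}\Delta L^2\delta^{-1}\epsilon^{-3}$, which is also tight up to $d^\eta$. The proof hides secret-shared keys in the gradient of $f_\delta$ and makes the stationarity condition decode them.

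## 1 Introduction

Consider the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1.1}$$
where $f$ is locally Lipschitz, possibly nonsmooth and nonconvex, and accessible through its values. Randomized smoothing replaces $f$ by $f_\delta(\mathbf x)=\mathbb E f(\mathbf x+\delta\mathbf w)$, with $\mathbf w$ uniform on the unit ball, and seeks a point with
$$\|\nabla f_\delta(\mathbf x)\|\le\epsilon.\tag{1.2}$$
Such a point is $(\delta,\epsilon)$-Goldstein stationary: some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$. Condition (1.2) is also stable under small uniform perturbations of $f$, whereas an arbitrarily shallow dent makes any prescribed point Goldstein stationary.

Xia, Lin and Deng (2025) establish (1.2) for three methods, under a subgradient growth condition and level-boundedness. Their basic method takes $\tilde O(d^{5/2}\delta^{-1}\epsilon^{-4})$ values. Normalization lowers the dimension factor to $d^{3/2}$. Their variance-reduced method RS-NVRGF reaches $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-3})$, the rate that Chen et al. (2023) obtained for globally Lipschitz functions. Kornowski and Shamir (2024) achieve $O(d\delta^{-1}\epsilon^{-3})$, but they guarantee only Goldstein stationarity. One is led to ask: *can a stationary point of the smoothed objective be found at the rate $\epsilon^{-3}$ with a smaller power of $d$ than $3/2$?*

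A count suggests that it cannot. The gradient of $f_\delta$ can turn within distance $\sigma=\delta/\sqrt d$, which leaves room for $\Delta/(\sigma\epsilon)$ stages, and a fresh gradient estimate costs $dL^2/\epsilon^2$ values. Two obstacles separate this count from a proof. The oracle is exact, so all noise must be part of one fixed function. Moreover, crude information can be enough to pass a stage. A guess that has correlation $d^{-1/2}$ with a hidden direction advances by $\sigma$ along it when stretched to length $\delta$. A hard function cannot ignore displacements of that length, because they define $f_\delta$.

We overcome both obstacles and answer the question in the negative.

First, we prove that $d^{3/2-\eta}\Delta L^2\delta^{-1}\epsilon^{-3}$ exact values are necessary for (1.2) at high polynomial accuracy (Theorem 1). Hence the rate of RS-NVRGF cannot be improved in the exponent of $d$ without worsening that of $\epsilon$. The theorem also separates (1.2) from Goldstein stationarity by a factor $d^{1/2-\eta}$.

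Second, we show that the corresponding complexity with exact gradients is $\sqrt d\,\Delta L^2\delta^{-1}\epsilon^{-3}$, up to a factor $d^\eta$ (Theorems 1 and 2). So the dimension-free rate for Goldstein stationarity (Cutkosky et al., 2023) does not extend to (1.2).

Both lower bounds rest on a construction that makes crude information useless. Each stage has a short key, encoded in a vector of length $\Theta(d)$. Adaptive noisy measurements reveal almost nothing about the key until their number approaches the cost of estimating the whole vector. Yet a convex polynomial recovers the key at every approximate stationary point.

### 1.1 Related works

**Randomized smoothing.** Nesterov and Spokoiny (2017) studied the Gaussian version of (1.2), and Lin et al. (2022) connected (1.2) with Goldstein stationarity. Kornowski and Shamir (2022) showed that efficient smoothing must have a dimension-dependent smoothness constant. They also showed that constant-step gradient descent on a smoothed function pays for the dimension. Those results do not bound the cost of (1.2) for general algorithms.

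**Lower bounds.** Lower bounds for Goldstein stationarity also apply to (1.2). With stochastic values, $\Omega(d\Delta L^2\delta^{-1}\epsilon^{-3})$ is known in certain parameter ranges, on balls (Zhang et al., 2026) and on $\mathbb R^d$ (Xia and Yuan, 2026). The latter paper obtains $\Omega(d\Delta\delta^{-1}\epsilon^{-1})$ for exact values. Kornowski (2026) proves $\Omega(\Delta L^2\delta^{-1}\epsilon^{-3})$ for zero-respecting methods with exact gradients. By the upper bounds quoted above, no argument through Goldstein stationarity can give our additional dimension factor.

**Other related works.** Multiplying a number of stages by a statistical cost per stage follows Arjevani et al. (2023). Hidden trenches go back to Vavasis (1993); see also Bubeck and Mikulincer (2020). The closest construction is that of Xia and Yuan (2026), who gate a chain with a high-dimensional workspace and nest chains to enlarge the gap. Our encoding iterates the scheme of Shamir (1979), viewed as moment matching as in Bogdanov et al. (2016). Its analysis combines the moment method of Lepski et al. (1999) with a Gaussian mixture bound from online regression (Kakade and Ng, 2004). Approximation by convex polynomials is classical (Shvedov, 1981).

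### 1.2 Organization

Section 2 describes the keys and their decoder, and Section 3 builds the hard function. Section 4 states the complexity bounds, and Section 5 lists what remains open. The proofs are in Appendices A–C.

### 1.3 Notation and preliminaries

Norms are Euclidean, $[J]=\{1,\dots,J\}$, and a subscript $\delta$ denotes smoothing. Let $\mathcal F$ be the class of coercive $L$-Lipschitz functions on $\mathbb R^d$ with
$$\max\{f(0),f_\delta(0)\}-\inf f\le\Delta .$$
Its members satisfy the growth condition of Xia, Lin and Deng (2025) with $(\alpha,\beta)=(L,0)$, as well as their level-boundedness assumption.

An algorithm chooses queries by arbitrary measurable, adaptive, randomized rules. A *local oracle* returns information determined by the restriction of $f$ to any neighborhood of the query, such as the value and the Clarke subdifferential. We work in the range
$$d^{A_0}\le L/\epsilon\le d^{A},\qquad d^{-1/2}\le \Delta/(\delta L)\le d^{A}.\tag{1.3}$$

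Throughout the lower-bound argument, $\eta\in(0,1)$ and $A$ are fixed and $d$ is large. Asymptotic notation may depend on $\eta$ and $A$ and is uniform in everything else. Put $\lambda=d^{\eta/100}$. By rescaling arguments and values, we assume there that
$$\sigma:=\delta/\sqrt d=\lambda^{-5},\qquad \epsilon=1/20 .$$
In particular, $L\lambda^{-5}\le\Delta\le d^{O(1)}$.

The law of $\delta\mathbf w$ is rotation invariant and supported in the ball of radius $\delta$. We use three further standard properties.

- **(K1)** Each coordinate has second moment at most $\sigma^2$.
- **(K2)** Translation by a vector $e$ changes the law by $O(\|e\|/\sigma)$ in total variation.
- **(K3)** For fixed $\ell$, any $\ell$ coordinates have joint density $O(\sigma^{-\ell})$.

By (K2), the smoothing of an $L$-Lipschitz function has an $O(L/\sigma)$-Lipschitz gradient.

## 2 Secret keys and convex decoding

Let $q$ be the smallest prime with $b:=q-1\ge 8^{100/\eta}$. Put $m=\lceil\ln^2d\rceil$, let $h$ be the largest integer with $4qmb^h\le d$, and set $n=mb^h$. Then $n=\Theta(d)$ and $8^h\le\lambda$.

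For $\zeta\in\mathbb F_q$, let $e_\zeta\in\mathbb R^q$ be the indicator vector of $\zeta$ with $1/q$ subtracted from every entry. A *key* is a vector
$$o=m^{-1/2}(e_{\zeta_1},\dots,e_{\zeta_m})\in\mathbb R^{qm}.$$
Keys lie in the unit ball.

To encode $o$, label the roots of $m$ complete $b$-ary trees of height $h$ by $\zeta_1,\dots,\zeta_m$. A non-leaf vertex labeled $\zeta$ draws a uniform polynomial $P$ over $\mathbb F_q$ with $\deg P\le b/2$ and $P(0)=\zeta$. It labels its children $P(1),\dots,P(b)$. The *share vector* $c\in\mathbb R^{qn}$ lists the vectors $e_\zeta$ of the $n$ leaves, so $\|c\|^2\le n$. Denote its law by $\pi_o$.

**Lemma 1.** *The moments of $\pi_o$ of order at most $n/\lambda$ do not depend on $o$. Moreover, $\mathbb E_{\pi_o}e^{\langle g,c\rangle}\le e^{\lambda\|g\|^2/2}$ for all $o$ and all $g\in\mathbb R^{qn}$.*

These two properties protect the key against adaptive linear measurements.

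**Lemma 2.** *Let $\hat c=c+\lambda^{-2}G$, where $c\sim\pi_o$ and $G$ is an independent standard Gaussian vector. A deterministic procedure chooses $a_1,\dots,a_T$ adaptively and observes $Y_i=\langle a_i,\hat c\rangle+\xi_i$, with fresh standard normal $\xi_i$. Suppose that always*
$$\sum_i\|a_i\|^2\le s:=n\lambda^{-48}.$$
*Then the laws of $(Y_1,\dots,Y_T)$ under any two keys are $o(1)$ apart in total variation.*

On the other hand, minimizing a fixed convex polynomial, tilted by $c$, recovers the key.

**Proposition 1.** *There is a $1$-strongly convex polynomial $\Psi(u)$ in at most $d/2$ variables, with two distinguished blocks $u_{\rm in}\in\mathbb R^{qn}$ and $y_0\in\mathbb R^{qm}$, that has the following properties.*

1. *Its degree is $O(1)$ and its coefficients are at most $d^{O(1)}$ in absolute value, with constants depending only on $\eta$.*
2. *For every key $o$ and every $c$ in the support of $\pi_o$, there is a point $u^c$ with $y_0$-block $o$ such that*
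$$\|u^c\|\le\sqrt{h+1},\qquad\nabla\Psi(u^c)=\Lambda n^{-1/2}(c,0).$$
*Here $\Lambda=2\cdot8^h\le2\lambda$, and $c$ occupies the block $u_{\rm in}$.*

**Remark 1.** The entries of $u^c_{\rm in}$ have size about $d^{-1/2}$, far below the perturbation $\sigma$ that smoothing adds to each coordinate. The decoder survives because smoothing is invertible on polynomials. Indeed, if $\mathcal S$ is the smoothing operator, then $\mathrm{Id}-\mathcal S$ lowers the degree, so
$$\tilde\Psi=\sum_{i=0}^{\deg\Psi}(\mathrm{Id}-\mathcal S)^i\Psi\quad\text{satisfies}\quad\mathcal S\tilde\Psi=\Psi .$$
Since $\delta\le\sqrt d$, we can fix $A_0=A_0(\eta)\ge2$ so that
$$|\tilde\Psi(u)|+\|\nabla\tilde\Psi(u)\|\le d^{A_0-2}\qquad\text{for }\|u\|\le6\delta.\tag{2.1}$$
This is the source of the accuracy requirement in (1.3).

## 3 The hard function

### 3.1 A maze with many keys

Set
$$K=\left\lceil\frac{\ln(\Delta\lambda^{-4})}{\ln\lambda}\right\rceil,\qquad J=\left\lfloor(\Delta\lambda^{-4})^{1/K}\right\rfloor,\qquad M=J^K.$$
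Then $K=O(1)$, $\lfloor\sqrt\lambda\rfloor\le J\le\lambda$, and $M=\Theta(\Delta\lambda^{-4})$.

**Profiles.** Fix the following $C^2$ functions with bounded first and second derivatives.

- $S(t)$ equals $10t^3-15t^4+6t^5$ on $[0,1]$, is $0$ to the left and is $1$ to the right. Thus $0\le S'\le2$.
- $\chi(r)=S(2-8r)$. It equals $1$ for $r\le1/8$ and $0$ for $r\ge1/4$. Convexity of $S$ on $[0,1/2]$ gives $|\chi'|\ge\chi$ wherever $\chi\le1/2$.
- $\omega:[0,\infty)\to[0,1]$ is nonincreasing and constant near $0$, with $\omega'\le-1/10$ on $[1/8,5]$.
- $\theta$ is nondecreasing, vanishes on $[0,2]$, and has slope $1$ on $[3,\infty)$.
- $\psi$ takes values in $[0,1]$, equals $1$ for $|t|\le0.35$ and vanishes for $|t|\ge0.45$. The function $\psi_0$ is defined likewise, with thresholds $0.2$ and $0.3$.

Applied to a vector, $\chi$, $\omega$ and $\theta$ act on its norm. We also put
$$B(t)=\int_0^t\big(2S(r+3)-1\big)\,dr,\qquad D_0(t)=8\int_{-\infty}^t\big(S(r+4)-S(r-J-2)\big)\,dr .$$

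**Keys.** A *node of level $k$*, for $0\le k\le K$, is a word $\mathbf i=(j_K,\dots,j_{k+1})\in[J]^{K-k}$. For $k\ge1$, its children are the words $\mathbf ij$ with $j\in[J]$. The root $\emptyset$ has level $K$, and the $M$ nodes of level $0$ are called *stages*.

Every node has a key $o_{\mathbf i}$. A node of positive level also has keys $\gamma_{\mathbf i,0},\dots,\gamma_{\mathbf i,J}$. All keys are independent and uniform. The curve
$$\gamma_{\mathbf i}(t)=\gamma_{\mathbf i,0}+\sum_{j=1}^JS\big(5(t-j)+\tfrac12\big)(\gamma_{\mathbf i,j}-\gamma_{\mathbf i,j-1})$$
stays in the unit ball and has speed at most $20$. It moves from $\gamma_{\mathbf i,j-1}$ to $\gamma_{\mathbf i,j}$ while $|t-j|\le0.1$.

**The maze.** Each level $k\in[K]$ has variables $t_k\in\mathbb R$ and $z_k,y_k\in\mathbb R^{qm}$. Let $C_0=200\|\psi'\|_\infty$ and $R_k=(C_0J)^{k-1}$. The *maze coordinates* are
$$R_kt_k,\qquad R_kz_k,\qquad R_{k+1}y_k\qquad(k\in[K]).$$
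These scaled variables are the actual coordinates in $\mathbb R^d$, and gradients of the functions $V$, $N$ and $f$ below refer to them. The variable $y_0$ is the block of $u$ from Proposition 1.

For a node $\mathbf i$ of level $k$, let $I_{\mathbf i}=\prod_{l>k}\psi(t_l-j_l)$. For $k\ge1$, define
$$g_{\mathbf i}=1-\sum_{j=1}^J\psi_0(t_k-j)\big(1-\chi(y_{k-1}-o_{\mathbf ij})\big),$$
$$H_{\mathbf i}=S(-t_k)\,\omega(z_k-\gamma_{\mathbf i,0})+\Big[D_0(t_k)g_{\mathbf i}+JS(t_k-J-1)\,\omega(y_k-o_{\mathbf i})\Big]\chi\big(z_k-\gamma_{\mathbf i}(t_k)\big).$$
The maze is
$$V=\sum_{k=1}^K\Big\{R_k\Big[B(t_k)+\theta(z_k)-\sum_{\mathbf i\text{ of level }k}I_{\mathbf i}H_{\mathbf i}\Big]+R_{k+1}\theta(y_k)\Big\}.$$

The term $B$ pushes the clock $t_k$ back toward its start, unless $z_k$ lies in a deepening trench around $\gamma_{\mathbf i}$. The gate $g_{\mathbf i}$ fills in the trench during its $j$-th turn, unless $y_{k-1}$ holds the key of the $j$-th child. At the end of the trench, $y_k$ is pulled to the node's own key.

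On each level the functions $I_{\mathbf i}$ have disjoint supports, and $0\le H_{\mathbf i}\le10J$. The $k$-th summand of $V$ involves only variables of scale at least $R_k$. Hence
$$\|\nabla V\|+\|\nabla^2V\|=O(\lambda),\qquad V(0)-\inf V=O(M).\tag{3.1}$$

Call a node $(j_K,\dots,j_{k+1})$ *selected* at a point if $|t_l-j_l|\le0.3$ for all $l>k$. Put $\epsilon_0=1/(100C_0)$.

**Lemma 3.** *Consider a point at which the gradient of $V$ in the maze coordinates has norm at most $\epsilon_0$. Suppose that $\|y_0-o_{\mathbf j}\|\le1/8$ if a stage $\mathbf j$ is selected. Then $\|y_K-o_\emptyset\|\le1/8$.*

### 3.2 Noise that disappears under smoothing

Add a variable $v\in\mathbb R^\ell$, where $\ell=\lceil100(A+3)/\eta\rceil$. Tile $\mathbb R^\ell$ by cubes of side $\lambda^{-7}$. The *color* $\iota(v)$ is the integer position of the cube containing $v$, taken modulo $d$ in each coordinate. There are $d^\ell$ colors, and a ball of radius $\delta$ meets at most one cube of each color. Let $\rho(v)=\rho_0(\lambda^7v)$, where $\rho_0\ge0$ is a fixed smooth $\mathbb Z^\ell$-periodic function of mean $1$ that vanishes near the faces of the unit cube.

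Independently for each stage $\mathbf j$, draw $c_{\mathbf j}\sim\pi_{o_{\mathbf j}}$ and form $\hat c_{\mathbf j}=c_{\mathbf j}+\lambda^{-2}G_{\mathbf j}$ as in Lemma 2. For each stage and color, draw an independent standard Gaussian vector $Z_{\mathbf j,\iota}\in\mathbb R^{qn}$. Let $\nu=L\lambda^{-9}$, let $\operatorname{clip}$ be the projection onto $[-\nu,\nu]$, and let $\Pi$ be the projection onto $\{\|u\|\le6\delta\}$. Define
$$N=\Lambda\rho(v)\sum_{\text{stages }\mathbf j}I_{\mathbf j}\operatorname{clip}\Big(n^{-1/2}\big\langle\hat c_{\mathbf j}+\nu Z_{\mathbf j,\iota(v)},(\Pi u)_{\rm in}\big\rangle\Big).$$
Thus $v$ plays the role of the seed of a stochastic oracle.

A point $\mathbf x\in\mathbb R^d$ consists of $u$, the maze coordinates, $v$, and the remaining coordinates $v'$. The hard function is
$$f=\tilde\Psi(\Pi u)-N+\lambda^3V+\frac L2\big(\|u\|-2\delta\big)_++\|(v,v')\|.\tag{3.2}$$

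**Proposition 2.** *With probability $1-o(1)$, the function (3.2) belongs to $\mathcal F$, and every point of $\mathbb R^d$ with $\|\nabla f_\delta\|\le\epsilon$ satisfies $\|y_K-o_\emptyset\|\le1/8$.*

## 4 Complexity analysis

### 4.1 The lower bound

**Theorem 1.** *For every $\eta\in(0,1)$ there is $A_0$ with the following property. Fix $A\ge A_0$, let $d$ be sufficiently large in terms of $\eta$ and $A$, and let $L,\Delta,\delta,\epsilon$ satisfy (1.3). There is a distribution on $\mathcal F$ under which every randomized algorithm that makes at most*
$$\frac{d^{3/2-\eta}\Delta L^2}{\delta\epsilon^3}\ \text{ exact value queries,}\qquad\text{or at most}\qquad\frac{d^{1/2-\eta}\Delta L^2}{\delta\epsilon^3}\ \text{ local queries,}$$
*has probability at most $1/10$ of querying a point with $\|\nabla f_\delta\|\le\epsilon$.*

An algorithm can query its output, or each of its iterates, at the cost of one query per point. The theorem therefore covers guarantees for a single output as well as guarantees for $\min_t\|\nabla f_\delta(\mathbf x_t)\|$.

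**Remark 2.** The proof uses only the properties of the kernel listed in Section 1.3. They also hold for $\mathcal N(0,\mu^2\mathrm{Id})$ conditioned on the ball of radius $\delta=2\mu\sqrt d$. Removing the conditioning changes the smoothed gradient by $Le^{-\Omega(d)}=o(\epsilon)$ and the smoothed value by $o(\Delta)$, and the proof of Proposition 2 absorbs both errors. So Gaussian smoothing with parameter $\mu$ requires $\Omega(d^{1-\eta}\Delta L^2\mu^{-1}\epsilon^{-3})$ values in the same range.

### 4.2 Tightness

The value bound below is that of Chen et al. (2023). The gradient bound follows from the same recursion (Fang et al., 2018), with increments estimated along segments as in Arjevani et al. (2020). We include a short proof of both.

**Theorem 2.** *Let $f\in\mathcal F$, $\epsilon\le L$ and $\Delta\ge\delta\epsilon/\sqrt d$. A point satisfying (1.2) with probability at least $9/10$ can be found with $O(d^{3/2}\Delta L^2\delta^{-1}\epsilon^{-3})$ values, or with $O(d^{1/2}\Delta L^2\delta^{-1}\epsilon^{-3})$ gradients. The constants are absolute.*

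Theorems 1 and 2 determine both complexities up to a factor $O(d^\eta)$ throughout (1.3). They also restrict the rates that can hold for all $d$ and $\epsilon$.

**Corollary 1.** *Let $L=\Delta=\delta=1$ and $a<3/2$. Consider value algorithms that attain (1.2) on $\mathcal F$ with probability $2/3$, for all $d$ and $\epsilon\in(0,1)$.*

1. *None has complexity $\tilde O(d^a\epsilon^{-3})+\operatorname{poly}(d)\,\epsilon^{-p}$ with $p<3$.*
2. *For some $p>3$ depending on $a$, none has complexity $O(d^a\epsilon^{-p})$.*

*The same statements hold for local oracles when $a<1/2$.*

## 5 Conclusion and future work

At the rate $\epsilon^{-3}$, the factor $d^{3/2}$ is inherent in finding stationary points of the smoothed objective. It persists for exact values of globally Lipschitz, level-bounded functions, and hence in every larger class. The gain of $\sqrt d$ achieved by Kornowski and Shamir (2024) therefore requires their weaker criterion.

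Our exponent $A_0(\eta)$ is large and not explicit. Theorem 1 does not cover $L/\epsilon<d^{A_0}$, and it does not exclude methods that accept a substantially worse power of $\epsilon$ in exchange for a better power of $d$. A decoder of lower degree would help to locate this trade-off. It also remains open whether the loss $d^\eta$ can be made polylogarithmic.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 1

By polynomial interpolation, any $b/2$ children of a vertex have independent uniform labels, whatever the label of that vertex.

We claim that in a tree of height $i$, the joint law of any set of fewer than $(b/2+1)^i$ leaves does not depend on the root label. This is trivial for $i=0$. For $i\ge1$, at most $b/2$ child subtrees contain $(b/2+1)^{i-1}$ or more of these leaves. The labels of those children are jointly uniform. By induction, the labels of the other children do not affect the conditional law of the chosen leaves. This proves the claim. Since $(b/2)^h=n/(m2^h)\ge n/\lambda$, the statement about moments follows.

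For uniform $\zeta$, Hoeffding's lemma gives $\mathbb Ee^{\langle g,e_\zeta\rangle}\le e^{\|g\|^2/2}$. Suppose the bound $\exp(2^{i-1}\|g\|^2/2)$ holds for a tree of height $i-1$ with a uniform root. In a tree of height $i$ with any root label, split $\langle g,c\rangle=X_1+X_2$ according to the two halves of the children. The subtrees within each half are independent and have uniform roots. Therefore
$$\mathbb Ee^{X_1+X_2}\le\big(\mathbb Ee^{2X_1}\,\mathbb Ee^{2X_2}\big)^{1/2}\le\exp(2^i\|g\|^2/2).$$
The $m$ trees are independent and $2^h\le\lambda$, which completes the proof. ∎

### A.2 Proof of Lemma 2

For a transcript $y\in\mathbb R^T$, let $X=X(y)$ be the matrix whose rows are the vectors $a_i$ chosen along it. By the chain rule, the density of $Y$ at $y$, given $\hat c$, is the $\mathcal N(X\hat c,\mathrm{Id})$ density at $y$. Integrate out $G$ with $y$ fixed. For any $c\in\mathbb R^{qn}$, the resulting density $p_c(y)$ is the $\mathcal N(Xc,\Sigma)$ density at $y$, where $\Sigma=\mathrm{Id}+\lambda^{-4}XX^\top$. Thus
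$$p_c(y)=p_0(y)\exp\big(\langle r,c\rangle-\tfrac12c^\top Qc\big),\qquad r=X^\top\Sigma^{-1}y,\quad Q=X^\top\Sigma^{-1}X.\tag{A.1}$$
For every $y$ we have $0\preceq Q\preceq\lambda^4\mathrm{Id}$ and $\operatorname{tr}Q\le s$. Put $R=\sqrt n\,\lambda^{-7}$.

**Step 1: under every key, $\|r\|\le R$ with probability $1-o(1)$.** Since $X$ is bounded, we may differentiate $\int p_c=1$ twice in $c$. This gives $\mathbb E\|r-Qc\|^2=\mathbb E\operatorname{tr}Q\le s$. Hence
$$\mathbb P(\|r-Qc\|>R/2)\le4s/R^2=o(1).$$

To bound $Qc$, we remove the dependence between $Q$ and $c$ by a change of measure. Let $\bar p=\mathbb E_\xi\, p_\xi$, where $\xi\sim\mathcal N(0,\tau\mathrm{Id})$ and $\tau=\sqrt{n/s}$. For $\|c\|^2\le n$, a shift of $\xi$ followed by Jensen's inequality gives
$$\bar p=\mathbb E_\xi\Big[p_{c+\xi}\,e^{-\langle c,\xi\rangle/\tau-\|c\|^2/(2\tau)}\Big]\ge p_c\,e^{-\tau s/2-n/(2\tau)}=p_c\,e^{-\sqrt{sn}}.$$
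Now fix $y$, and let $g\sim\mathcal N(0,Q)$ and $\vartheta=\lambda^{-5}/2$. Since $\vartheta\lambda Q\preceq\mathrm{Id}/2$, Lemma 1 yields
$$\mathbb E_{c\sim\pi_o}e^{\vartheta c^\top Qc/2}=\mathbb E_g\mathbb E_c\,e^{\sqrt\vartheta\langle g,c\rangle}\le\det(\mathrm{Id}-\vartheta\lambda Q)^{-1/2}\le e^s.$$
Also $\|Qc\|^2\le\lambda^4c^\top Qc$. The last two displays and Markov's inequality give
$$\mathbb P(\|Qc\|>R/2)\le\exp\big(\sqrt{sn}+s-n\lambda^{-23}/16\big)=o(1),$$
because $\sqrt{sn}=n\lambda^{-24}$.

**Step 2: transcripts with $\|r\|\le R$ do not distinguish keys.** Fix such a transcript. By (A.1),
$$p_c/p_0=\mathbb E_g\,e^{\langle r,c\rangle+\mathrm i\langle g,c\rangle},\qquad g\sim\mathcal N(0,Q).$$
Let $n'=\lfloor n/\lambda\rfloor$. On the event $\|g\|\le\sqrt n/(20\lambda)$, the exponent has modulus at most $n'/10$. The exponential then differs from its Taylor polynomial of degree $n'$ by at most $\sum_{j>n'}(e/10)^j=o(1)$. By Lemma 1, the mean of this polynomial under $\pi_o$ does not depend on $o$.

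By Gaussian concentration of the norm, the complementary event has probability at most
$$\exp\Big(-\frac{(\sqrt n/(20\lambda)-\sqrt s)^2}{2\lambda^4}\Big)\le\exp(-n\lambda^{-6}/1000).$$
The integrand has modulus at most $e^{R\sqrt n}=\exp(n\lambda^{-7})$, so this event contributes $o(1)$. Consequently,
$$|\mathbb E_{\pi_o}p_c-\mathbb E_{\pi_{o'}}p_c|\le o(1)\,p_0\qquad\text{on }\{\|r\|\le R\}.$$
Integrate this inequality, and apply Step 1 to the remaining transcripts. ∎

### A.3 Proof of Proposition 1

**Lemma 4.** *Let finitely many points $p_i$ and vectors $g_i$ satisfy $\langle g_i,p_j-p_i\rangle<0$ whenever $i\ne j$. Then some convex polynomial $\phi$ has $\nabla\phi(p_i)=g_i$ for all $i$.*

*Proof.* For small $\mu>0$, the function $\max_i\{\langle g_i,p-p_i\rangle+\mu\|p-p_i\|^2\}$ equals its $i$-th piece near $p_i$. Convolve it with a narrow symmetric mollifier. The result is smooth, has the prescribed gradients, and has Hessian at least $2\mu\,\mathrm{Id}$.

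Choose $R>\max_i\|p_i\|$. Fix a linear map $\mathcal I$ that sends any list of vectors to a polynomial with those gradients at the points $p_i$. Approximate the smooth function by a polynomial in $C^2(\{\|p\|\le3R\})$, and correct the gradients using $\mathcal I$. This gives a polynomial $\phi_1$ with the prescribed gradients and with Hessian at least $\mu\,\mathrm{Id}$ on that ball.

Let $W_k(p)=(\|p\|/2R)^{2k}$ and
$$\phi=\phi_1+W_k-\mathcal I\big((\nabla W_k(p_i))_i\big).$$
This polynomial has the prescribed gradients. The last term has bounded degree, and its coefficients tend to zero as $k\to\infty$. So for large $k$ we have $\nabla^2\phi\succeq0$ on the ball. Outside the ball,
$$\nabla^2W_k\succeq2k(2R)^{-2}(\|p\|/2R)^{2k-2}\,\mathrm{Id},$$
which dominates the Hessians of the other two terms for large $k$. ∎

For each polynomial $P$ over $\mathbb F_q$ of degree at most $b/2$, form the point $(a,a')$ with $a=(e_{P(1)},\dots,e_{P(b)})$ and $a'=e_{P(0)}$. Assign to it the vector $(4a/b,-a')$. Distinct polynomials differ at $b/2$ or more of the arguments $1,\dots,b$, so two such points satisfy $\|a-\tilde a\|^2\ge b$. All vectors $e_\zeta$ have the same norm. Hence the inner product in Lemma 4 equals
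$$-\tfrac2b\|a-\tilde a\|^2+\tfrac12\|a'-\tilde a'\|^2\le-1 .$$
Let $\phi$ be the convex polynomial given by that lemma. It depends only on $\eta$.

Give each vertex $i$ of the forest a variable $a_i\in\mathbb R^q$ and a weight $w_i=(8/b)^{\operatorname{depth}(i)}$. Define
$$\Psi_0=\sum_{i\text{ root}}\tfrac12\|a_i\|^2+\sum_{i\text{ not a root}}\tfrac{w_i}4\|a_i\|^2+\sum_{i\text{ not a leaf}}w_i\,\phi(a_{\operatorname{children}(i)},a_i).$$
Evaluate the gradient in $a_i$ at a labeling produced by the encoding. At a root it is $a_i-a_i=0$. At any other vertex, the quadratic term and the parent's term each contribute $w_ia_i/2$. If the vertex is not a leaf, its own term contributes $-w_ia_i$. So the gradient is $w_ia_i$ at the leaves and zero elsewhere.

Substitute $a_i=(mb^{\operatorname{depth}(i)})^{1/2}u_i$ and set $\Psi=2\Psi_0/m$. Let $u_{\rm in}$ collect the leaves and $y_0$ the roots. The quadratic terms make $\Psi$ $1$-strongly convex. There are at most $2qn\le d/2$ variables, and the degree and coefficient bounds are immediate. At the point $u^c$ given by the labeling, each of the $h+1$ layers has norm at most $1$, and $y_0=o$. The gradient in $u_{\rm in}$ is
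$$\tfrac2m(8/b)^h\sqrt n\,c=\Lambda c/\sqrt n .\qquad∎$$

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3

We begin with an estimate. Let $\|p\|\le1$, $z\ne p$, and $e=(z-p)/\|z-p\|$. Then $\langle\nabla\theta(z),e\rangle\ge0$, and this quantity is at least $1/2$ when $\|z-p\|\ge5$. Consequently, for $0<\varkappa\le1$,
$$\big\langle\nabla_z[\theta(z)-\varkappa\,\omega(z-p)],e\big\rangle\ge\varkappa/10\qquad\text{if }\|z-p\|\ge1/8.\tag{B.1}$$
Subtracting a nonnegative multiple of $\chi(z-p)$ inside the bracket can only increase the left side.

We prove by induction on $k$ that a selected node $\mathbf i$ of level $k$ satisfies $\|y_k-o_{\mathbf i}\|\le1/8$. The case $k=0$ is assumed. The root is always selected, so the case $k=K$ is the lemma.

Let $\mathbf i$ be selected and of level $k\ge1$. Then $I_{\mathbf i}=1$. Write
$$t=t_k,\qquad r=\|z_k-\gamma_{\mathbf i}(t)\|,\qquad D(t)=D_0(t)+JS(t-J-1)\,\omega(y_k-o_{\mathbf i}).$$
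If $|t-j|\le0.3$ for some $j\in[J]$, then $\mathbf ij$ is selected, and induction gives $\chi(y_{k-1}-o_{\mathbf ij})=1$. So in every case $g_{\mathbf i}=1$ and $\partial_tg_{\mathbf i}=0$.

Differentiate $V$ in $R_kz_k$, in the direction away from $\gamma_{\mathbf i}(t)$. Every contribution is nonnegative, since $\gamma_{\mathbf i}(t)=\gamma_{\mathbf i,0}$ for $t\le0$. Hence
$$D(t)\,|\chi'(r)|\le\epsilon_0,\tag{B.2}$$
an inequality that is trivial when $r=0$.

The lower levels contribute at most $10J\|\psi'\|_\infty\sum_{l<k}R_l/R_k\le1/10$ in absolute value to the derivative in $R_kt_k$. The higher levels do not involve $t_k$ or $z_k$. Differentiate in $(R_kt_k,R_kz_k)$ along $(1,\gamma_{\mathbf i}'(t))$ if $r<1/4$, in which case $\nabla\theta(z_k)=0$, and along $(1,0)$ otherwise. This gives
$$\big|B'(t)+S'(-t)\,\omega(r)-D'(t)\chi(r)\big|\le21\epsilon_0+1/10<1/2.\tag{B.3}$$
We exclude three cases.

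- **$t\le-1$.** By (B.1) with $\varkappa=1$, we have $r<1/8$. The expression in (B.3) is then $B'(t)-D_0'(t)\le-1$.
- **$t>-1$ and $\chi(r)\le1/2$.** Here $B'=1$. Also $D'\le D$: for $t\le J+1$ we have $D'\le8<D$, and for $t\ge J+1$ we have $D'\le8+2J\le D$. By (B.2), $D'\chi\le D|\chi'|\le\epsilon_0$. The expression is at least $1-\epsilon_0$.
- **$-1<t\le J+2$ and $\chi(r)>1/2$.** Here $D'\ge8$, so the expression is at most $1+2-4=-1$.

Each case contradicts (B.3). Therefore $t>J+2$ and $\chi(r)>1/2$.

The gradient of $V$ in $R_{k+1}y_k$ is now the gradient at $y_k$ of
$$y\mapsto\theta(y)-\varkappa\,\omega(y-o_{\mathbf i})-\mu\,\chi(y-o_{\mathbf i}).$$
Here $\varkappa=\chi(r)/C_0>1/(2C_0)$. The coefficient $\mu\ge0$ comes from the gate of the parent and is zero at the root. Since $\varkappa/10>\epsilon_0$, (B.1) gives $\|y_k-o_{\mathbf i}\|<1/8$. ∎

### B.2 Proof of Proposition 2

**Membership in $\mathcal F$.** There are polynomially many vectors $G_{\mathbf j}$ and $Z_{\mathbf j,\iota}$. With probability $1-o(1)$, all of them have norm at most $2\sqrt{qn}$. Call this event $\mathcal E$. On $\mathcal E$,
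$$\|\hat c_{\mathbf j}\|\le2\sqrt n,\qquad|N|=O(\lambda\nu)=o(\Delta),\qquad\operatorname{Lip}(N)=O(\lambda^8\nu)=o(L).$$
By (2.1) and (3.1), all terms of (3.2) other than $\frac L2(\|u\|-2\delta)_+$ together have Lipschitz constant $o(L)$. So $f$ is $L$-Lipschitz. Its first two terms are bounded, and the others make it coercive. Both initial gaps are
$$O(d^{A_0-2}+\lambda\nu+\lambda^3M+\lambda^4\delta)=o(\Delta).$$

**The noise averages out.** Let $\nabla'$ denote the gradient in $u$ and the maze coordinates, and put
$$\bar N=\Lambda n^{-1/2}\rho(v)\sum_{\mathbf j}I_{\mathbf j}\langle\hat c_{\mathbf j},u_{\rm in}\rangle.$$
We claim that, with probability $1-o(1)$,
$$\sup_{\mathbf x:\ \|u\|\le4\delta}\|\nabla'N_\delta-\nabla'\bar N_\delta\|=o(1).\tag{B.4}$$
Condition on vectors $\hat c_{\mathbf j}$ of norm at most $2\sqrt n$, leaving the vectors $Z_{\mathbf j,\iota}$ Gaussian.

At a fixed point with $\|u\|\le5\delta$, the argument of $\operatorname{clip}$ is Gaussian. Its mean is at most $10\delta\le\nu/2$ in absolute value, and its standard deviation is $O(\nu\lambda^{-5})$. Clipping therefore occurs with probability $e^{-\Omega(\lambda^{10})}$. Without clipping, $\nabla'N$ would have mean $\nabla'\bar N$. With or without clipping, its second moment is $d^{O(1)}$. By Cauchy–Schwarz and Fubini, $\|\mathbb E\nabla'N_\delta-\nabla'\bar N_\delta\|=o(1)$ uniformly on $\{\|u\|\le4\delta\}$.

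At a fixed point, $\nabla'N_\delta$ is a sum of independent vectors, one for each color. Let $p_\iota$ be the probability that the perturbed $v$ has color $\iota$. The vector for that color has norm $O(p_\iota L)(1+\max_{\mathbf j}\|Z_{\mathbf j,\iota}\|)$, so its coordinates have sub-Gaussian norm $O(p_\iota L\sqrt d)$. By (K3),
$$\sum_\iota p_\iota^2\le\max_\iota p_\iota=O(\lambda^{-2\ell})=O(d^{-6}L^{-2}).$$
By the sub-Gaussian Hoeffding inequality, each coordinate deviates from its mean by more than $1/d$ with probability $e^{-\Omega(d^3)}$.

Both fields in (B.4) depend only on $u$, $v$ and the clocks. They are periodic in $v$ and vanish outside a polynomial range of the clocks. On $\mathcal E$, they are $d^{O(1)}$-Lipschitz on $\{\|u\|\le4\delta\}$, by (K2). A union bound over a net of size $e^{O(d\ln d)}$ proves (B.4).

**Location of stationary points.** Assume $\mathcal E$ and (B.4), and let $\|\nabla f_\delta(\mathbf x)\|\le1/20$. If $\|u\|\ge4\delta$, the derivative of $f_\delta$ along $u/\|u\|$ is at least $L/4-o(L)$. So $\|u\|<4\delta$, and the first term of (3.2) smooths exactly to $\Psi$ near $\mathbf x$.

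The term $\frac L2(\|u\|-2\delta)_+$ smooths to a convex function that vanishes for $\|u\|\le\delta$. Let $\Phi$ be its sum with $\Psi$. Then $\Phi$ is $1$-strongly convex, and $\nabla\Phi(u^c)=\nabla\Psi(u^c)$ for every share vector $c$.

Since $V$ depends on $O(m)$ coordinates, (K1) and (3.1) give $\lambda^3\|\nabla V_\delta-\nabla V\|=O(\lambda^4\sigma\sqrt m)=o(1)$. Hence
$$\big\|\nabla'(\Phi-\bar N_\delta+\lambda^3V)\big\|\le1/20+o(1)\le1/10.\tag{B.5}$$

Let $\mathbf j$ be the stage with $I_{\mathbf j}\neq0$ at $\mathbf x$, or any stage if there is none, and put $c=c_{\mathbf j}$. The vector $\nabla_uV$ is supported on the block $y_0$, where it is a nonnegative multiple of $y_0-o_{\mathbf j}$. Thus $\langle\nabla_uV,u-u^c\rangle\ge0$. Pair the $u$-component of (B.5) with $u-u^c$. Strong convexity gives
$$\|u-u^c\|\le1/10+\|\nabla_u\bar N_\delta-\nabla\Psi(u^c)\|.\tag{B.6}$$

We now verify the two hypotheses of Lemma 3. Both gradients on the right of (B.6) are $O(\lambda)$, so $\|u\|=O(\lambda)$. Conditionally on the perturbation of the clocks, the perturbation of $u$ has second moment at most $\delta^2/(d-K)$ in every unit direction, by rotation invariance. The gradient of $\bar N_\delta$ in the maze coordinates is therefore $O(\lambda(\|u\|+\sigma))=O(\lambda^2)$. By (B.5), the gradient of $V$ in those coordinates is $O(1/\lambda)\le\epsilon_0$.

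Suppose next that a stage is selected. It must be $\mathbf j$. By (K1), the perturbed point has $I_{\mathbf j}=1$ except with probability $O(\sigma^2)$. Averaging (K2) over translations in one cube shows that $\rho_\delta=1+O(\lambda^{-7}/\sigma)=1+O(\lambda^{-2})$. Since $\|\hat c_{\mathbf j}-c\|=O(\lambda^{-2}\sqrt n)$, we obtain
$$\|\nabla_u\bar N_\delta-\Lambda n^{-1/2}(c,0)\|=O(1/\lambda).$$
Proposition 1 and (B.6) give $\|y_0-o_{\mathbf j}\|\le1/8$. Lemma 3 now applies. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 1

Draw $f$ from (3.2), without conditioning, and fix the algorithm's random seed. If necessary, extend the algorithm to all transcripts while keeping its query budget. We treat value queries first. Set $T_0=\lfloor s\nu^2\rfloor$. In our normalization, the budget $T$ satisfies
$$T\le8000\,d\Delta L^2\lambda^{-95},\qquad\text{whereas}\qquad MT_0=\Theta(d\Delta L^2\lambda^{-70}).$$
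Thus $T\le MT_0/2$ and $T\le d^{O(1)}$.

Charge a query to the stage $\mathbf j$ if $|t_l-j_l|<1/2$ for all $l$. Each query is charged to at most one stage, and near the query $N$ involves no other stage. Let $T_{\mathbf j}$ count the queries charged to $\mathbf j$. Let $\mathcal G$ be the event that some query has $\|y_K-o_\emptyset\|\le1/8$. At least half of the stages have $T_{\mathbf j}\le T_0$, so
$$\mathbb P(\mathcal G)\le\frac2M\sum_{\mathbf j}\mathbb P(\mathcal G,\ T_{\mathbf j}\le T_0).\tag{C.1}$$
We show that each summand is $o(1)$, uniformly in $\mathbf j$.

**Cutting the maze.** Fix $\mathbf j=(j_K,\dots,j_1)$. Let $\mathbf i_k$ be its ancestor of level $k$, with $\mathbf i_0=\mathbf j$. Call the following keys *secret*:
$$o_{\mathbf i_k}\quad(0\le k\le K),\qquad\gamma_{\mathbf i_k,j}\quad(1\le k\le K,\ j_k\le j\le J).$$
A point is a *hit* if some $y_k$ is within $1/4$ of $o_{\mathbf i_k}$, or some $z_k$ is within $1/4$ of the polygonal path through $\gamma_{\mathbf i_k,j_k},\dots,\gamma_{\mathbf i_k,J}$. The hits form a closed set.

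Define $f^{\mathbf j}$ by making two changes in each $H_{\mathbf i_k}$, $k\ge1$. Replace $\chi(y_{k-1}-o_{\mathbf i_{k-1}})$ by zero in the gate, and delete the second summand of $H_{\mathbf i_k}$ for $t_k\ge j_k-0.2$. The modified maze involves no secret key.

We have $f^{\mathbf j}=f$ outside the set of hits. There the replaced factor is already zero. The deleted summand is zero as well: for $|t_k-j_k|\le0.2$ its bracket vanishes, and for larger $t_k$ the point $\gamma_{\mathbf i_k}(t_k)$ lies on the secret path.

Run the algorithm on $f^{\mathbf j}$, and halt it just before it would make more than $T_0$ queries charged to $\mathbf j$. Call this the *cut run*. As long as it has not been halted, its queries agree with those of the real run, up to and including the first hit. A query witnessing $\mathcal G$ is a hit. Hence
$$\mathbb P(\mathcal G,\ T_{\mathbf j}\le T_0)\le\mathbb P(\text{the cut run has a hit}).\tag{C.2}$$

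**The cut run is almost independent of the secrets.** Condition on the non-secret keys, and on all share vectors and Gaussian vectors of the other stages. The secret keys remain independent and uniform. Only queries charged to $\mathbf j$ have undetermined answers. Each such answer is a known function of one number
$$\langle a,\hat c_{\mathbf j}+\nu Z_{\mathbf j,\iota}\rangle,$$
where the query determines $a$ and $\iota$.

Replace $a$ by its normalized component orthogonal to the earlier vectors used with the same color. The new measurements determine the old ones, and no measurement is needed if the component is zero. Given $\hat c_{\mathbf j}$ and the past, the inner product of the new unit vector with $Z_{\mathbf j,\iota}$ is standard normal.

After division by $\nu$, and padding with zero vectors, this is the experiment of Lemma 2 with $\sum_i\|a_i\|^2\le T_0/\nu^2\le s$. It depends on the secrets only through $o_{\mathbf j}$. So, for every value of the secrets, the law of the queries of the cut run is within $o(1)$ in total variation of one fixed law.

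**Independent guesses miss.** By Hoeffding's inequality, two independent keys have inner product above $1/8$ with probability at most $e^{-m/32}$. Every point on a segment between two keys has squared norm at least $1/2-1/q$.

Take two segments whose four endpoints are independent keys. Except with probability $4e^{-m/32}$, all four cross inner products of endpoints are at most $1/8$. In that case the squared distance between the segments is at least $1-2/q-1/4>1/4$, so they cannot both come within $1/4$ of the same point. By independence, one random segment comes within $1/4$ of a given point with probability at most $2e^{-m/64}$. The same bound holds for a single key.

A union bound shows that the right side of (C.2) is at most
$$o(1)+O(TKJ)\,e^{-m/64}=o(1),$$
since $m\ge\ln^2d$. By (C.1), $\mathbb P(\mathcal G)=o(1)$.

Finally, condition the law of $f$ on the event of Proposition 2, which has probability $1-o(1)$. The resulting distribution is supported on $\mathcal F$, and under it any query satisfying (1.2) implies $\mathcal G$. Averaging over the seed proves the bound for values.

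**Local oracles.** The set of hits is closed, so local answers for $f$ and $f^{\mathbf j}$ agree outside it. Since $\rho$ vanishes near the faces of the cubes, a small neighborhood of a query involves at most one color. After the conditioning above, the answer to a query charged to $\mathbf j$ is determined by the $qn\le d$ coordinates of one vector $\hat c_{\mathbf j}+\nu Z_{\mathbf j,\iota}$. It thus costs at most $d$ measurements. The same proof applies with $T_0=\lfloor s\nu^2/d\rfloor$ and a budget $d$ times smaller. ∎

### C.2 Proof of Theorem 2

Here $\sigma=\delta/\sqrt d$, with no normalization. Choose an absolute constant $C_1\ge1$ such that $\nabla f_\delta$ is $(C_1L/\sigma)$-Lipschitz.

The vector $\nabla f(\mathbf x+\delta\mathbf w)$ is an unbiased estimate of $\nabla f_\delta(\mathbf x)$ with second moment at most $L^2$. For $\mathbf e\ne0$, $\mathbf s$ uniform on the unit sphere, and independent $\tau$ uniform on $[0,1]$,
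$$\nabla f_\delta(\mathbf x+\mathbf e)-\nabla f_\delta(\mathbf x)=\mathbb E\Big[\frac d\delta\langle\mathbf e,\mathbf s\rangle\nabla f(\mathbf x+\tau\mathbf e+\delta\mathbf s)\Big].\tag{C.3}$$
For smooth $f$ this follows from the divergence theorem. It extends to Lipschitz $f$ by mollification, because $\tau\mathbf e+\delta\mathbf s$ has a density. The random vector in (C.3) has second moment at most $L^2\|\mathbf e\|^2/\sigma^2$.

Let $\kappa=\lceil L/\epsilon\rceil$ and $r=\sigma\epsilon/(100C_1L)$. Starting from $0$, iterate
$$\mathbf x_{t+1}=\mathbf x_t-r\,\mathbf g_t/\|\mathbf g_t\|,$$
using any unit direction if $\mathbf g_t=0$. At the start and every $\kappa$ steps, let $\mathbf g_t$ be the mean of $10^4\kappa^2$ fresh gradient estimates. At the other steps, add to $\mathbf g_{t-1}$ the mean of $\kappa$ independent estimates (C.3) of the latest increment. The errors are martingale differences, so
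$$\mathbb E\|\mathbf g_t-\nabla f_\delta(\mathbf x_t)\|^2\le2\cdot10^{-4}\epsilon^2.$$
Smoothness gives
$$f_\delta(\mathbf x_{t+1})\le f_\delta(\mathbf x_t)-r\|\nabla f_\delta(\mathbf x_t)\|+2r\|\mathbf g_t-\nabla f_\delta(\mathbf x_t)\|+r\epsilon/200.$$
Sum over $T=\lceil100\Delta/(r\epsilon)\rceil$ steps. A uniformly chosen iterate has expected gradient norm below $\epsilon/10$, and Markov's inequality gives the success probability. The number of gradients is $O(T\kappa+\kappa^2)=O(\Delta L^2\sigma^{-1}\epsilon^{-3})$.

With values, use the estimate $\frac d{2\delta}(f(\mathbf x+\delta\mathbf s)-f(\mathbf x-\delta\mathbf s))\mathbf s$. It is unbiased for $\nabla f_\delta(\mathbf x)$, with second moment at most $16\sqrt{2\pi}\,dL^2$ (Lin et al., 2022, Lemma D.1). Its increment from $\mathbf x$ to $\mathbf x+\mathbf e$, with a common $\mathbf s$, has squared norm at most $dL^2\|\mathbf e\|^2/\sigma^2$. The same argument works with batches $O(d)$ times larger. ∎

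### C.3 Proof of Corollary 1

Choose $0<\eta<\min\{1,3/2-a\}$ and put $\epsilon=d^{-A}$. For large $d$, Theorem 1 forces $\Omega(d^{3/2-\eta+3A})$ queries. For the first statement, take $A\ge A_0$ so large that $(3-p)A$ exceeds the degree of the polynomial. For the second, take $A=A_0$ and $p>3$ with $(p-3)A_0<3/2-a-\eta$. In both cases the proposed complexity is $o(d^{3/2-\eta+3A})$, a contradiction. For local oracles, replace $3/2$ by $1/2$ and take $\eta<1/2$. ∎
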